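# Packing Numbers, the Plotkin Bound, and Scale-sensitive Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the separation at which a scale-sensitive dimension begins to control the packing numbers of a class of $[0,1]$-valued functions, and how large the packing numbers can be beyond that point. Earlier bounds that use the dimension at margin $\gamma$ apply to functions more than $2\gamma$ apart. We show that the true threshold in $\ell_p$ is $2^{1-1/p}\gamma$, so that in $\ell_1$ packing and covering have the same threshold. If the fat-shattering dimension is $d$, then at distance $\alpha$ above the threshold the packing number is at most $(2/\alpha)^{O(d)}$. Up to the constant in the exponent, this generalizes both Haussler's packing lemma and Plotkin's bound, and it identifies the best scale in the theorem of Mendelson and Vershynin. At the threshold itself, the packing number is polynomial in the number of points. For the scale-sensitive Vapnik dimension, the corresponding $\ell_1$ bound is $e^{O(d/\alpha)}$. We give examples showing that the threshold is exact and that both dimension-free bounds are optimal up to constant factors in their exponents.

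## 1 Introduction

The packing number $\mathcal M_p(\epsilon,S)$ of a set $S\subseteq[0,1]^m$ is the largest number of its elements whose normalized $\ell_p$ distances all exceed $\epsilon$. Bartlett and Long [5] bounded it in terms of two scale-sensitive dimensions, $\mathrm{fat}$ and $\mathrm{fatV}$. After quantization, their bounds on $\log\mathcal M_1(2\gamma+\alpha,S)$ are
$$
O\left(\mathrm{fat}_S(\gamma)\log\frac2\alpha\,\log\frac{2m}\alpha\right)
\qquad\text{and}\qquad
O\left(\frac{\mathrm{fatV}_S(\gamma)}{\alpha}\log\frac2\alpha\right).
$$
(In this section, dimensions are taken to be at least 1.) The separation $2\gamma$ in these bounds leads to the factor of two between their necessary and sufficient conditions for uniform convergence.

That factor has since been removed by avoiding packing numbers. Aiyer, Mansour, Moran, Shao and Waknine [1] constructed $\ell_\infty$ covers of radius $\gamma+\alpha$ directly. Alon, Hanneke, Moran and Waknine [4] constructed $\ell_2$ covers of that radius and of log-size $O(\mathrm{fat}_S(\gamma)\log^3(2/\alpha))$, and used them to obtain the optimal sample complexity. (Both papers write $\gamma$ for our $2\gamma$.) A cover of radius $\gamma+\alpha$, however, again bounds packings only at separations above $2\gamma$.

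In this paper, we ask whether $2\gamma$ is the right separation for the packing problem itself. It looks right, since the dimension at margin $\gamma$ cannot detect differences smaller than $2\gamma$. But consider the basic example, a cube of side just under $2\gamma$. By Plotkin's bound [12], a large binary code has two words that disagree in at most about half of their positions. So the $\ell_1$ packing numbers of this cube are bounded independently of $m$ as soon as the separation exceeds $\gamma$.

We show that the same is true of every class of finite dimension. For each finite $p\ge1$, we prove that
$$
\log\mathcal M_p\left(2^{1-1/p}\gamma+\alpha,\,S\right)=O\left(\mathrm{fat}_S(\gamma)\log\frac2\alpha\right),
$$
with a constant depending only on $p$. For $p=1$, this halves the separation in the first bound above and removes the factor that depends on $m$. Thus, in $\ell_1$, passing through packing numbers need not cost anything in the scale.

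The closest earlier packing bound is that of Mendelson and Vershynin [11],
$$
\log\mathcal M_2(\epsilon,S)=O\left(\mathrm{fat}_S(c\epsilon)\log\frac2\epsilon\right)
$$
for a small absolute constant $c$. It extends Haussler's packing lemma for binary classes [9]. Our results show that such a bound holds exactly when $c<1/\sqrt2$. As $c$ approaches this value, it is enough to replace $\log(2/\epsilon)$ by $\log(2/((1-\sqrt2c)\epsilon))$.

Next, using a different argument, we prove that
$$
\log\mathcal M_1(\gamma+\alpha,S)=O\left(\frac{\mathrm{fatV}_S(\gamma)}{\alpha}\right).
$$
This halves the separation in the second bound of [5] and removes its logarithm. Finally, we prove matching lower bounds. We make no attempt to optimize the constants in the exponents.

## 2 Definitions

### 2.1 Packing and covering

Write $[m]=\{1,\dots,m\}$ and $u_+=\max\{u,0\}$. For $1\le p<\infty$ and $v,v'\in\mathbf R^m$, let
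$$
\ell_p(v,v')=\Big(\frac1m\sum_{i=1}^m|v_i-v'_i|^p\Big)^{1/p}.
$$
A set is *$\epsilon$-separated* if its distinct elements are at distance greater than $\epsilon$. The largest size of a subset of $S$ that is $\epsilon$-separated in $\ell_p$ is $\mathcal M_p(\epsilon,S)$. The least number of closed $\ell_p$ balls of radius $\epsilon$ that cover $S$ is $\mathcal N_p(\epsilon,S)$. We always have $\mathcal N_p(\epsilon,S)\le\mathcal M_p(\epsilon,S)$.

### 2.2 Definitions relating to fat and fatV

For $\gamma>0$, a set $S\subseteq[0,1]^m$ *$\gamma$-shatters* $(i_1,r_1),\dots,(i_d,r_d)$ if, for each $\sigma\in\{-1,1\}^d$, some $v\in S$ satisfies $\sigma_j(v_{i_j}-r_j)\ge\gamma$ for all $j$. The greatest length of such a sequence is $\mathrm{fat}_S(\gamma)$. The greatest length of one with $r_1=\dots=r_d$ is $\mathrm{fatV}_S(\gamma)$.

For $F\subseteq[0,1]^X$ and $x\in X^m$, let $F_{|x}=\{(f(x_1),\dots,f(x_m)):f\in F\}$. The dimensions of $F$ are the suprema of those of its restrictions.

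### 2.3 Definitions for partial concepts

A *partial concept* on a finite set $\Omega$ is a function $g:\Omega\to\{-1,\star,1\}$ (see [5, 3]). It is *total* if it never takes the value $\star$. A class $G$ *shatters* a sequence of points if it realizes every $\pm1$ pattern on them, and $\mathrm{VCdim}(G)$ is the greatest length of a shattered sequence. Two partial concepts *conflict* at a point if one is $1$ there and the other is $-1$. Let $\kappa(g,g')$ be the number of points at which $g$ and $g'$ conflict.

Let $\Phi(t,d)=\sum_{j\le d}\binom tj$. By Sauer's lemma, a subset of $\{-1,1\}^t$ of VC-dimension at most $d$ has at most $\Phi(t,d)$ elements. For $d\ge1$ and $0<x\le1$,
$$
\Phi(t,d)\le x^{-d}e^{xt},\qquad\text{and so}\qquad \Phi(t,d)\le\big(e(1+t/d)\big)^d. \tag{1}
$$

## 3 Packing number bounds and fat

This section proves our main result.

**Theorem 1.** *For each $1\le p<\infty$ there is a constant $C_p$ for which the following holds. Choose $S\subseteq[0,1]^m$, $0<\gamma\le1$, and an integer $d\ge\max\{1,\mathrm{fat}_S(\gamma)\}$. Then, for all $0<\alpha\le1$,*
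$$
\mathcal M_p\left(2^{1-1/p}\gamma+\alpha,\,S\right)\le(2/\alpha)^{C_pd}.
$$
*Moreover,*
$$
\mathcal M_p\left(2^{1-1/p}\gamma,\,S\right)\le(2m/\gamma)^{C_pd}.
$$

The plan is to find, in any large separated set, many vectors that nearly fit into one cube of side $2\gamma$. This will contradict Plotkin's bound. We divide the set into pieces, and in each of $O(\log(2/\alpha))$ rounds we halve the amount by which the pieces stick out of their cubes.

A round splits each piece into $(2/\alpha)^{O(d)}$ smaller ones. On its own, this would give an exponent of order $d\log^2(2/\alpha)$, and for the analogous problem about arbitrary classes of partial concepts that order is unavoidable [4, Theorem 2.4].

The new step uses the separation to merge pieces between rounds. Vectors that nearly fit into a cube and are as far apart as Plotkin's bound allows must look like the center of the cube plus nearly independent noise. Such noise cannot hide shattering by the centers. The centers therefore behave like a total class of dimension $O(d)$, and obey Haussler's bound. So the number of pieces returns to $(2/\alpha)^{O(d)}$ in every round.

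We begin with some lemmas about partial concepts. In Lemmas 2, 3 and 6, $G$ is a class of partial concepts on $\Omega$ with $\mathrm{VCdim}(G)\le d$, where $d\ge1$.

**Lemma 2.** *Choose $\omega_1,\dots,\omega_t\in\Omega$ and $x>0$. For $\sigma\in\{-1,1\}^t$, let $\mathcal A(\sigma)$ consist of the sets $A\subseteq[t]$ for which some $g\in G$ has $g(\omega_j)=\sigma_j$ for all $j\in A$. If $\sigma$ is uniformly distributed, then*
$$
\mathbf E\sum_{A\in\mathcal A(\sigma)}x^{|A|}\le(1+x/2)^t\,\Phi(t,d).
$$

**Proof:** Apply Sauer's lemma to the patterns of $G$ on $A$ that contain no $\star$. This gives $\Pr(A\in\mathcal A(\sigma))\le2^{-|A|}\Phi(t,d)$. Now sum over $A$. ∎

The next lemma does the splitting. The claim in its proof is an $\epsilon$-net theorem for partial concepts (compare [6]), for which we include a short argument.

**Lemma 3.** *For each $0<\theta\le1$ there is an integer $L_\theta$ for which the following holds. Suppose $h$ is total and $\kappa(g,h)\le s$ for all $g\in G$. Then $G$ can be partitioned into at most $\Phi(|\Omega|,L_\theta d)$ parts, within each of which $\kappa(g,g')\le2\theta s$.*

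**Proof:** Choose $L_\theta$ with $\theta^2L_\theta/8>\ln(e(1+L_\theta))$, and let $t=L_\theta d$. Fix $g\in G$, and let $Z_g$ be the set where $g$ conflicts with $h$. We claim that there is a set $Y_g\subseteq Z_g$ of at most $t$ points such that every $g'\in G$ equal to $g$ on $Y_g$ conflicts with $g$ on at most $\theta|Z_g|$ points of $Z_g$.

Suppose not. Then $Z_g$ is nonempty, and for each $Y\subseteq Z_g$ with $|Y|\le t$ we can fix a counterexample $g_Y$. Draw $\omega_1,\dots,\omega_t$ uniformly from $Z_g$ and $\sigma$ uniformly from $\{-1,1\}^t$, all independently. Let
$$
I=\{j:\sigma_j=g(\omega_j)\},\qquad Y=\{\omega_j:j\in I\},\qquad A=\{j:g_Y(\omega_j)=\sigma_j\}.
$$
Then $I\subseteq A$. Given $I$ and the points it indexes, the other points are still uniform on $Z_g$, so each $j\notin I$ belongs to $A$ with probability at least $\theta$. Hence $\mathbf E|A|\ge(1+\theta)t/2$.

All subsets of $A$ lie in $\mathcal A(\sigma)$, so Jensen's inequality and Lemma 2 give
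$$
(1+x)^{(1+\theta)t/2}\le(1+x/2)^t\,\Phi(t,d).
$$
Take $x=\theta/2$ and use $u-u^2/2\le\ln(1+u)\le u$ for $u\ge0$. We get $e^{\theta^2t/8}\le\Phi(t,d)$, which contradicts (1) and the choice of $L_\theta$. This proves the claim.

Now partition $G$ according to $Y_g$. If $Y_g=Y_{g'}$, then $g$ and $g'$ both equal $-h$ on this set. Each of their conflicts lies in $Z_g$ or $Z_{g'}$, so there are at most $2\theta s$ of them. ∎

We will also use the positivity of powers of a Gram matrix, a standard tool for spherical codes (see [8]). It turns an upper bound on inner products into a bound on their typical size.

**Lemma 4.** *Choose $\tau>0$ and an odd positive integer $D$. Let $u_1,\dots,u_K$ be vectors of norm at most $1$ in a real Hilbert space, with $K\ge\tau^{-D}$ and $\langle u_a,u_{a'}\rangle\le\tau$ for $a\ne a'$. Let $\rho=\langle u_a,u_{a'}\rangle$, where $a$ and $a'$ are independent and uniform on $[K]$. Then $\mathbf E|\rho|^j\le4\tau^j$ for $0\le j\le D$.*

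**Proof:** We have $\mathbf E\rho^D=\|\mathbf Eu_a^{\otimes D}\|^2\ge0$. Since $D$ is odd,
$$
\mathbf E|\rho|^D\le2\,\mathbf E\rho_+^D\le2(\tau^D+1/K)\le4\tau^D.
$$
Jensen's inequality gives the other cases. ∎

The following is due to Haussler, Littlestone and Warmuth.

**Lemma 5 ([10]).** *Suppose $V\subseteq\{-1,1\}^k$ has VC-dimension at most $D$. Then the graph joining the elements of $V$ that differ in exactly one coordinate has an orientation in which all outdegrees are at most $D$.*

For the rest of this section, let $D=40d+1$. For $0<\tau\le1$, say that a total concept $h$ is *$\tau$-supported* by $G$ if there are $g_1,\dots,g_K\in G$ and $u_1,\dots,u_K:\Omega\to[-1,1]$, with $K\ge\tau^{-D}$, such that

- $u_a(\omega)=-1$ whenever $g_a(\omega)\ne h(\omega)$, including when $g_a(\omega)=\star$, and
- $\frac1{|\Omega|}\sum_\omega u_a(\omega)u_{a'}(\omega)\le\tau$ whenever $a\ne a'$.

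The next lemma does the merging. The last part of its proof adapts Haussler's argument [9], as simplified by Chazelle [7], to concepts whose dimension is small only on typical samples.

**Lemma 6.** *Let $H$ be a set of total concepts that are $\tau$-supported by $G$, any two of which differ on more than $328\tau|\Omega|$ points. Then $|H|\le4e^{2d}\tau^{-D}$.*

**Proof:** Let $k=\lceil d/\tau\rceil$, so that $k\tau\le2d$. For each $h\in H$, fix its $g_a$ and $u_a$, and define
$$
W_h(\omega_1,\dots,\omega_k)=\sum_{A\subseteq[k],\,|A|\le D}\Big(\mathbf E_a\prod_{j\in A}u_a(\omega_j)\Big)^2,
$$
where $a$ is uniform. If the points are independent and uniform on $\Omega$, then Lemma 4 gives
$$
\mathbf EW_h=\sum_{j\le D}\binom kj\mathbf E\rho^j\le4e^{k\tau}\le4e^{2d}.
$$
Call a sequence of $k$ points *good for $h$* if $W_h\le8e^{2d}$. This does not depend on the order of the points, and it has probability at least $1/2$.

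Given $\omega_1,\dots,\omega_{k+1}$, let $H'$ consist of those $h\in H$ for which deleting some one point leaves a good sequence. We claim that $H'$ shatters no $D$ of these points.

Suppose it shatters the points indexed by $R$, where $|R|=D$. Fix $\sigma\in\{-1,1\}^R$ and an $h\in H'$ realizing $\sigma$. Some $R'\subseteq R$ with $|R'|\ge D-1$ indexes part of a sequence that is good for $h$. Choose $a$ uniformly, and then choose independent signs $\zeta_j$, $j\in R'$, with means $u_a(\omega_j)$. By Parseval's identity,
$$
\sum_z\Pr(\zeta=z)^2=2^{-|R'|}\sum_{A\subseteq R'}\Big(\mathbf E_a\prod_{j\in A}u_a(\omega_j)\Big)^2\le16e^{2d}\,2^{-D}.
$$
So $\zeta$ takes at least $2^D/(16e^{2d})$ values with positive probability.

If $\zeta_j=1$, then $u_a(\omega_j)\ne-1$, and therefore $g_a(\omega_j)=\sigma_j$. Thus each value of $\zeta$ gives a different set $\{j:\zeta_j=1\}$ in $\mathcal A(\sigma)$. This holds for every $\sigma$, so Lemma 2 with $x=1$, together with (1), gives
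$$
(4/3)^D\le16e^{2d}\,\Phi(D,d)\le16e^{2d}(42e)^d.
$$
The left side exceeds $e^{11d}$ and the right side is less than $e^{10d}$. This proves the claim.

Now draw $\omega_1,\dots,\omega_{k+1}$ independently and uniformly. For each $j$, group the elements of $H'$ by their values on the $k$ points other than the $j$th. In each group, count the elements taking the less frequent of the two signs at $\omega_j$, and let $\mu_j$ be the total count.

Apply Lemma 5 to the patterns of $H'$ on the $k+1$ points. Each group with a nonzero count corresponds to an edge, and the count is at most the number of elements whose pattern is the tail of that edge. So $\sum_j\mu_j\le D|H|$, and by symmetry
$$
\mathbf E\mu_{k+1}\le\frac{D|H|}{k+1}\le41\tau|H|. \tag{2}
$$

For a lower bound, fix $\omega_1,\dots,\omega_k$, and let $H''$ be the set of $h$ for which this sequence is good. Whatever $\omega_{k+1}$ is, $H''\subseteq H'$. By the claim and (1), the first $k$ points divide $H''$ into at most $\Phi(k,D)\le e^{2d}\tau^{-D}$ groups.

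Suppose a group of size $q$ is split by $\omega_{k+1}$ into parts of sizes $q_1$ and $q_2$. Each pair is split with probability at least $328\tau$, so
$$
\mathbf E\min\{q_1,q_2\}\ge\frac{\mathbf E(q_1q_2)}q\ge164\tau(q-1).
$$
Passing from $H''$ to $H'$ can only increase these minima, and $\mathbf E|H''|\ge|H|/2$. Hence
$$
\mathbf E\mu_{k+1}\ge164\tau\left(|H|/2-e^{2d}\tau^{-D}\right).
$$
Comparing this with (2) gives the lemma. ∎

We now turn to integer vectors, for which the cubes have side 1. For $f\in\{1,\dots,b-1\}^n$, define a partial concept $\psi_f$ on $\Omega=[n]\times\{0,\dots,b\}$ by
$$
\psi_f(i,r)=\begin{cases}1&\text{if }f_i>r,\\ \star&\text{if }f_i=r,\\ -1&\text{if }f_i<r.\end{cases}
$$
In Lemmas 7, 8 and 9, we fix $p$, $d\ge1$, $0<\eta\le1/4$, and a nonempty set $T\subseteq\{1,\dots,b-1\}^n$. We assume that $G=\{\psi_f:f\in T\}$ has VC-dimension at most $d$, and that
$$
\sum_{i=1}^n|f_i-g_i|^p\ge(1/2-\eta)n\qquad\text{for distinct }f,g\in T. \tag{3}
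$$

A *center* is a vector $c\in\{\frac12,\frac32,\dots,b-\frac12\}^n$. The *excess* of $f$ over $c$ is
$$
\mathrm{ex}(f,c)=\sum_{i:\,|f_i-c_i|>1/2}(2|f_i-c_i|)^p.
$$
Given $c$, let $\xi_f(i)=\mathrm{sign}(f_i-c_i)$. If $f_i$ and $g_i$ are both within $1/2$ of $c_i$, then $|f_i-g_i|^p=(1-\xi_f(i)\xi_g(i))/2$. Otherwise, $|f_i-g_i|^p$ is at most the contribution of coordinate $i$ to $\mathrm{ex}(f,c)+\mathrm{ex}(g,c)$. Therefore
$$
\xi_f\cdot\xi_g\le n-2\sum_i|f_i-g_i|^p+2\,\mathrm{ex}(f,c)+2\,\mathrm{ex}(g,c). \tag{4}
$$
By the same argument, (4) also holds with $(-1)^{f_i}$ and $(-1)^{g_i}$ in place of $\xi_f(i)$ and $\xi_g(i)$.

To pass from few conflicts to small excess, we need the coordinates to have light tails. Let $\lambda=2^{-p-1}$. Call a nonempty set $U\subseteq T$ *tame* if, for $f$ uniform on $U$, every $i$, and every integer $r$,
$$
\Pr(f_i\ge r)\le1/2\quad\text{implies}\quad\Pr(f_i>r)\le\lambda\Pr(f_i\ge r),
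$$
and the same holds for $-f_i$. The next lemma is a form of the separating-tree argument of Mendelson and Vershynin [11], which counts shattered sets as in [2].

**Lemma 7.** *Choose $K\ge1$. Every $U\subseteq T$ with $|U|>K\,\Phi(|\Omega|,d)^{p+2}$ has a tame subset with more than $K$ elements.*

**Proof:** Suppose $U$ has no such subset. Let $\mathrm{sh}(V)$ be the number of subsets of $\Omega$ shattered by $\{\psi_f:f\in V\}$, and let $\nu=1/(p+2)$. Since $\mathrm{sh}(U)\le\Phi(|\Omega|,d)$, it suffices to show that $\mathrm{sh}(V)\ge(|V|/K)^\nu$ for all nonempty $V\subseteq U$. We use induction on $|V|$.

If $|V|\le K$, the empty set suffices. Otherwise $V$ is not tame. By symmetry, we may assume that some $(i,r)$ has $q=\Pr(f_i\ge r)\le1/2$ and $\Pr(f_i>r)>\lambda q$. Let $V^-$ and $V^+$ be the subsets of $V$ on which $f_i<r$ and $f_i>r$. Both are nonempty.

A set shattered by either of them omits $(i,r)$, and a set shattered by both is still shattered by $V$ when $(i,r)$ is added. Hence
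$$
\mathrm{sh}(V)\ge\mathrm{sh}(V^-)+\mathrm{sh}(V^+)\ge\big((1-q)^\nu+(\lambda q)^\nu\big)(|V|/K)^\nu.
$$
Since $\lambda q\ge q^{p+2}$, the first factor is at least $(1-q)+q=1$. ∎

**Lemma 8.** *Suppose $U\subseteq T$ is tame, $|U|\ge1/\eta$, and $\kappa(\psi_f,\psi_g)\le s$ for all $f,g\in U$. Then there is a center $c$ for which the average of $\mathrm{ex}(f,c)$ over $U$ is at most $128\cdot9^ps+3\eta n/4$.*

**Proof:** Let $f$ and $g$ be independent and uniform on $U$. Fix $i$, let $r\in\{1,\dots,b-1\}$ be a median of $f_i$, and put $x=\Pr(f_i<r)$ and $y=\Pr(f_i>r)$. Set $c_i=r+1/2$ if $x\le y$, and $c_i=r-1/2$ otherwise. The two cases are symmetric, so assume the first.

Let $z=\Pr(f_i>r+1)$. Since $U$ is tame, for all integers $j\ge1$,
$$
\Pr(|f_i-c_i|\ge j+1/2)\le\lambda^{j-1}(x+z).
$$
As $2j+1\le3\cdot2^{j-1}$, the contribution of coordinate $i$ to the average excess is at most
$$
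\sum_{j\ge1}(2j+1)^p\lambda^{j-1}(x+z)\le2\cdot3^p(x+z).
$$

Let $\kappa_i$ be the expected number of conflicts between $\psi_f$ and $\psi_g$ at points with first component $i$. The points $(i,r)$ and $(i,r+1)$ show that $\kappa_i\ge2xy+z$.

Put $\delta=1/(64\cdot3^p)$. If $y\ge\delta$, then $x\le xy/\delta$. If $y<\delta$, then $x<\delta$ and $|\mathbf E\xi_f(i)|=1-2y\ge1/2$. In either case,
$$
x+z\le\frac{\kappa_i}{2\delta}+4\delta\,(\mathbf E\xi_f(i))^2.
$$

Let $E$ be the average excess. We have $\sum_i\kappa_i\le s$, and (3) and (4) give
$$
\sum_i(\mathbf E\xi_f(i))^2=\mathbf E(\xi_f\cdot\xi_g)\le\frac n{|U|}+2\eta n+4E\le3\eta n+4E.
$$
Summing over $i$ yields $E\le64\cdot9^ps+(3\eta n+4E)/8$, which rearranges to the stated bound. ∎

We can now alternate merging and splitting. For the rest of this section, the constants implied by $O(\cdot)$ depend only on $p$.

**Lemma 9.** *There is a constant $C'_p$ for which the following holds. Let $\Lambda=(b+1)(1+n/d)/\eta$. If $|T|>\Lambda^{C'_pd}$, then there are a center $c$ and at least $\eta^{-3}$ vectors $f\in T$ with $\mathrm{ex}(f,c)\le8\eta n$.*

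**Proof:** Let $K=\lceil((b+1)/\eta)^D\rceil$, so that $\eta^{-3}\le K\le\Lambda^{O(d)}$. An *$s$-cell* is a subset of $T$ with at least $K$ elements, all of which have excess at most $s$ over one center. Let $T(s)$ be the union of all $s$-cells. We will show that
$$
|T(s/2)|\ge|T(s)|/2-\Lambda^{O(d)}\qquad\text{for all }s\ge8\eta n. \tag{5}
$$

First we merge. Let $U$ be an $s$-cell with center $c$, and let $h_c(i,r)=\mathrm{sign}(c_i-r)$. For $f\in U$, define
$$
u_f(i,r)=\begin{cases}-1&\text{if }\psi_f(i,r)\ne h_c(i,r),\\ 1&\text{if }\psi_f(i,r)=h_c(i,r)\text{ and }|r-c_i|=1/2,\\ 0&\text{otherwise.}\end{cases}
$$
At the $2n$ points with $|r-c_i|=1/2$, we have $u_f(i,r)=\xi_f(i)h_c(i,r)$. The number of other points at which $u_f\ne0$ is
$$
\sum_i\left(|f_i-c_i|-1/2\right)\le s,
$$
and this sum also equals $\kappa(\psi_f,h_c)$. By (3) and (4), distinct $f,g\in U$ therefore satisfy
$$
\sum_{\omega\in\Omega}u_f(\omega)u_g(\omega)\le2(2\eta n+4s)+s\le10s.
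$$

Let $\tau=\min\{1,10s/|\Omega|\}$. Since $\tau\ge\eta/(b+1)$, we have $K\ge\tau^{-D}$, so $h_c$ is $\tau$-supported by $G$.

Among the concepts $h_c$ arising from $s$-cells, choose a maximal set $H$ whose members differ pairwise on more than $328\tau|\Omega|$ points. By Lemma 6, $|H|\le\Lambda^{O(d)}$. By maximality, every $f\in T(s)$ has $\kappa(\psi_f,h)\le3281s$ for some $h\in H$. Assign each $f$ to one such $h$.

Next we split. For each $h\in H$, apply Lemma 3 to the vectors assigned to $h$, with $\theta=1/(6562\cdot1024\cdot9^p)$. This partitions $T(s)$ into $\Lambda^{O(d)}$ parts, within each of which
$$
\kappa(\psi_f,\psi_g)\le\frac s{1024\cdot9^p}.
$$
From each part, remove tame subsets with more than $2K$ elements for as long as possible. By Lemma 7 and (1), at most $\Lambda^{O(d)}$ vectors are left over in total.

By Lemma 8, each removed set has a center over which its average excess is at most $s/8+3\eta n/4\le s/4$. At least half of its elements have excess at most $s/2$, and these form an $(s/2)$-cell. This proves (5).

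Finally, let $s_0=(2b)^pn$. If $|T|\ge K$, then $T$ is itself an $s_0$-cell. Let $J$ be least such that $2^{-J}s_0<8\eta n$. Then $2^J\le\Lambda^{O(1)}$, and $J$ applications of (5) give
$$
|T(2^{-J}s_0)|\ge2^{-J}|T|-2\Lambda^{O(d)}.
$$
For large enough $C'_p$ this is positive, so there is an $(8\eta n)$-cell. ∎

To return to real vectors, we round at random and sample the coordinates. The sampling step is as in [11].

**Lemma 10.** *There is a constant $C''_p$ for which the following holds. Choose $0<w\le2$, $0<\eta\le1/4$, $\beta\ge0$ and an integer $d\ge1$. Let $V\subseteq[0,1]^m$ be finite, with $\mathrm{fat}_V(w/2)\le d$ and*
$$
\ell_p(v,v')^p\ge(1/2+\beta)w^p\qquad\text{for distinct }v,v'\in V.
$$
*For $(i,y)$ uniform on $[m]\times[0,1)$, let $\chi_v(i,y)=(-1)^{\lfloor v_i/w+y\rfloor}$. If $|V|>(4/(w\eta))^{C''_pd}$, then some $U\subseteq V$ with $|U|\ge\eta^{-3}$ satisfies*
$$
\mathbf E(\chi_v\chi_{v'})\le35\eta-2\beta\qquad\text{for distinct }v,v'\in U.
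$$

**Proof:** Let $b=\lfloor1/w\rfloor+3$ and $n=\lceil b^{2p}\eta^{-2}\ln|V|\rceil$. Draw $(i_1,y_1),\dots,(i_n,y_n)$ independently and uniformly, and define $f^v\in\{1,\dots,b-1\}^n$ by
$$
f^v_j=1+\lfloor v_{i_j}/w+y_j\rfloor.
$$
Given $i_j$, the mean of $f^v_j-f^{v'}_j$ is $(v_{i_j}-v'_{i_j})/w$. By Jensen's inequality, $\mathbf E|f^v_j-f^{v'}_j|^p\ge1/2+\beta$ for $v\ne v'$. By Hoeffding's inequality, each of
$$
\frac1n\sum_j|f^v_j-f^{v'}_j|^p\ge\frac12+\beta-\eta,
\qquad
\frac1n\sum_j(-1)^{f^v_j+f^{v'}_j}\ge\mathbf E(\chi_v\chi_{v'})-\eta \tag{6}
$$
fails with probability at most $|V|^{-2}$. So we can fix a sample for which (6) holds for all pairs.

Then $T=\{f^v:v\in V\}$ has $|V|$ elements and satisfies (3). If $f^v_j>r$, then $v_{i_j}\ge w(r-y_j)$, and if $f^v_j<r$, then $v_{i_j}<w(r-y_j)-w$. Hence $\mathrm{VCdim}\{\psi_f:f\in T\}\le\mathrm{fat}_V(w/2)\le d$.

Let $x=(\ln|V|)/d$. The quantity $\Lambda$ of Lemma 9 is at most $(4/(w\eta))^{O(1)}(1+x)$. For large enough $C''_p$, the hypothesis $x>C''_p\ln(4/(w\eta))$ therefore implies $x>C'_p\ln\Lambda$, and Lemma 9 applies. Let $U$ correspond to the vectors it provides. For distinct $v,v'\in U$, the version of (4) with parities, together with (6), gives
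$$
\mathbf E(\chi_v\chi_{v'})\le\eta+1-2(1/2+\beta-\eta)+32\eta=35\eta-2\beta.
$$
∎

**Proof** (of Theorem 1): For the first bound, let $V\subseteq S$ be $(2^{1-1/p}\gamma+\alpha)$-separated, and put $w=2\gamma+\alpha/2$. Then $\mathrm{fat}_V(w/2)\le d$, and $V$ is $(2^{-1/p}w+\alpha/2)$-separated. If $w>2$, then $|V|\le1$. Otherwise, distinct $v,v'\in V$ have
$$
(\ell_p(v,v')/w)^p\ge(2^{-1/p}+\alpha/4)^p\ge1/2+\alpha/8.
$$
Take $\beta=\alpha/8$ and $\eta=\beta/35$. A set $U$ as in Lemma 10 would satisfy
$$
0\le\mathbf E\Big(\sum_{v\in U}\chi_v\Big)^2\le|U|-\beta|U|(|U|-1).
$$
This is Plotkin's argument, and it gives $|U|\le1+1/\beta<\eta^{-3}$, a contradiction. Hence $|V|\le(4/(w\eta))^{C''_pd}\le(2/\alpha)^{O(d)}$.

For the second bound, let $V\subseteq S$ be $2^{1-1/p}\gamma$-separated, and take $w=2\gamma$, $\beta=0$ and $\eta=1/(200\sqrt m)$. Suppose $U$ is as in Lemma 10. Let $\rho=\langle\chi_v,\chi_{v'}\rangle$, where $v$ and $v'$ are independent and uniform on $U$, and the inner product is that of the uniform distribution on $[m]\times[0,1)$. Lemma 4, with $\tau=35\eta$ and the odd integer 3, gives
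$$
\mathbf E\rho^2\le4(35\eta)^2<\frac1{8m}.
$$

Now let $\phi_1,\dots,\phi_{2m}$ be the indicators of the sets $\{i\}\times[0,\frac12)$ and $\{i\}\times[\frac12,1)$, scaled to have norm 1. For each $i$, the function $\chi_v(i,\cdot)$ changes sign at most once, so it is constant on one of the two halves. Hence $\sum_l\langle\chi_v,\phi_l\rangle^2\ge1/2$. By Bessel's inequality and the Cauchy–Schwarz inequality,
$$
\mathbf E\rho^2=\|\mathbf E_v(\chi_v\otimes\chi_v)\|^2\ge\sum_{l=1}^{2m}\big(\mathbf E_v\langle\chi_v,\phi_l\rangle^2\big)^2\ge\frac1{8m}.
$$
This contradiction shows that $|V|\le(400\sqrt m/\gamma)^{C''_pd}\le(2m/\gamma)^{O(d)}$. ∎

## 4 Packing number bounds and fatV

In this section, we show that the smaller dimension $\mathrm{fatV}$ controls $\ell_1$ packing numbers from the same threshold on.

**Theorem 11.** *There is a constant $C$ for which the following holds. Choose $S\subseteq[0,1]^m$, $0<\gamma,\alpha\le1$, and an integer $d\ge\max\{1,\mathrm{fatV}_S(\gamma)\}$. Then*
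$$
\mathcal M_1(\gamma+\alpha,S)\le e^{Cd/\alpha}.
$$

The proof uses the binary search that Bartlett and Long first proposed for prediction. Their correction [5] explains why its original analysis fails: the threshold used in a given round varies from point to point. Here we pay for all $2^j$ possible thresholds in round $j$. This is affordable because the later rounds, which have the most thresholds, need the least accuracy.

Approximating partial concepts by total ones is also the basis of the covers in [1, 4]. We use the following result of Alon, Hanneke, Moran and Waknine.

**Lemma 12 ([4, Theorem 2.4]).** *There is a constant $C_0$ for which the following holds. Let $G$ be a class of partial concepts on $[m]$ of VC-dimension at most $k$, and let $0<\epsilon\le1/2$. Then there is a set $H$ of at most $\exp(C_0k\ln^2(1/\epsilon))$ total concepts such that each $g\in G$ has $\kappa(g,h)\le\epsilon m$ for some $h\in H$.*

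**Proof** (of Theorem 11): Let $V_0\subseteq S$ be nonempty and $(\gamma+\alpha)$-separated, and let $J$ be least such that $2^{-J}\le\alpha/4$. We construct sets $V_0\supseteq\dots\supseteq V_J$ and, for each coordinate $i$, dyadic intervals $I_{j,i}$ of length $2^{-j}$, starting from $I_{0,i}=[0,1]$. Define
$$
\Delta_j(v)=\frac1m\sum_{i=1}^m\big(\mathrm{dist}(v_i,I_{j,i})-\gamma\big)_+,
$$
so that $\Delta_0=0$.

In round $j$, for $0\le j<J$, let $r_i$ be the midpoint of $I_{j,i}$. For $v\in V_j$, let $g_v(i)$ be $1$ if $v_i\ge r_i+\gamma$, $-1$ if $v_i\le r_i-\gamma$, and $\star$ otherwise. The $r_i$ take at most $2^j$ values, and at most $d$ coordinates of a shattered set can share a value. So these partial concepts have VC-dimension at most $2^jd$.

Apply Lemma 12 with $\epsilon=4^{j-J}$. There are a total concept $h$ and a set $V_{j+1}\subseteq V_j$ such that $\kappa(g_v,h)\le4^{j-J}m$ for all $v\in V_{j+1}$, and
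$$
|V_{j+1}|\ge|V_j|\exp\big(-2C_0\,2^jd\,(J-j)^2\big).
$$
Let $I_{j+1,i}$ be the upper half of $I_{j,i}$ if $h(i)=1$, and the lower half otherwise.

Consider how the $i$th term of $\Delta_j(v)$ changes, say when $h(i)=1$. If $g_v$ does not conflict with $h$ at $i$, then $v_i>r_i-\gamma$, so discarding the lower half does not increase the term. If there is a conflict, the term grows by at most $2^{-j-1}$. Hence every $v\in V_J$ has
$$
\Delta_J(v)\le\sum_{j<J}2^{-j-1}4^{j-J}\le2^{-J-1}.
$$
Also, since $2^J<8/\alpha$,
$$
\ln\frac{|V_0|}{|V_J|}\le2C_0d\,2^J\sum_{l\ge1}l^22^{-l}=O(d/\alpha).
$$

Let $c_i$ be the midpoint of $I_{J,i}$. Each $v\in V_J$ is within $\ell_1$ distance $2^{-J}\le\alpha/4$ of the cube $\prod_i[c_i-\gamma,c_i+\gamma]$. This cube therefore contains $N=|V_J|$ points that are $(\gamma+\alpha/2)$-separated.

For $N$ numbers in an interval of length $2\gamma$, the distances sum to at most $2\gamma N^2/4$, because any cut of the interval separates at most $N^2/4$ pairs. Thus $\binom N2(\gamma+\alpha/2)\le\gamma N^2/2$, which gives $N\le1+2\gamma/\alpha\le e^{2/\alpha}$. So $\ln|V_0|=O(d/\alpha)$. ∎

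## 5 Lower bounds

In this section, we show that the separations in Theorems 1 and 11 cannot be reduced, and that the dimension-free bounds have exponents of the right order.

We use the Gilbert–Varshamov bound in the following form. For $0<\delta<1/2$, there are at least $e^{2(1/2-\delta)^2m}$ binary words of length $m$ that differ pairwise in more than $\delta m$ positions. This follows from greedy selection and Hoeffding's inequality.

**Proposition 13.** *Choose $1\le p<\infty$ and $0<\gamma\le1/2$.*

*If $\mathrm{fat}_F(\gamma)\ge m$ and $0<\epsilon<2^{1-1/p}\gamma$, then some $x\in X^m$ has*
$$
\mathcal M_p(\epsilon,F_{|x})\ge\exp\left(2m\left(\tfrac12-\left(\tfrac{\epsilon}{2\gamma}\right)^p\right)^2\right).
$$

*Moreover, for each $m=2^k-1$ there is an $S\subseteq[0,1]^m$ with $\mathrm{fat}_S(\gamma)=0$ and $\mathcal M_p(2^{1-1/p}\gamma,S)=m+1$.*

**Proof:** For the first statement, let $x$ be $\gamma$-shattered, and choose functions realizing the words of a Gilbert–Varshamov code with $\delta=(\epsilon/(2\gamma))^p$.

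For the second, evaluate the $2^k$ linear forms on $\mathbf F_2^k$ at the $m$ nonzero points. Any two of the resulting words differ in $(m+1)/2$ positions. Regard them as real vectors and multiply by $2\gamma'$, where $\gamma'<\gamma$ is close enough to $\gamma$. ∎

Thus the scale at which $\mathrm{fat}_F$ becomes finite determines where the packing numbers of any individual class $F$ become bounded.

**Corollary 14.** *Choose $F\subseteq[0,1]^X$, $1\le p<\infty$ and $\epsilon>0$, and let $\gamma^*=\inf\{\gamma>0:\mathrm{fat}_F(\gamma)<\infty\}$. Then $\sup_{x\in X^m}\mathcal M_p(\epsilon,F_{|x})$ is bounded in $m$ if $\epsilon>2^{1-1/p}\gamma^*$, and grows exponentially in $m$ if $\epsilon<2^{1-1/p}\gamma^*$. For $p=1$, the same holds with $\mathcal N_1$ in place of $\mathcal M_1$.*

**Proof:** Theorem 1, Proposition 13 and $\mathcal N_1\le\mathcal M_1$ give everything except the lower bound on $\mathcal N_1$.

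For that, take $\epsilon<\gamma<\gamma^*$ and $m$ points that are $\gamma$-shattered with thresholds $r_i$. Let $v^\sigma$ realize the pattern $\sigma$. We may assume that the centers of a cover lie in $[0,1]^m$, and any such center $c$ has
$$
\ell_1(v^\sigma,c)\ge\gamma+\frac1m\sum_i\sigma_i(r_i-c_i).
$$
By Hoeffding's inequality, one ball of radius $\epsilon$ contains at most an $e^{-(\gamma-\epsilon)^2m/2}$ fraction of the vectors $v^\sigma$. ∎

Our last result concerns the size of the bounds. Its examples add bounded noise to a class of small dimension, as does the lower bound on sample complexity in [4].

**Theorem 15.** *Choose $1\le p<\infty$, $0<\gamma\le1/4$, $0<\alpha\le1/24$ and an integer $d\ge1$.*

*There are $m$ and $S\subseteq[0,1]^m$ with $\mathrm{fat}_S(\gamma)\le d$ and*
$$
\mathcal M_p\left(2^{1-1/p}\gamma+\alpha,\,S\right)\ge\big(4e(3p\alpha)^{1/p}\big)^{-d}.
$$

*There are also $m$ and $S\subseteq[0,1]^m$ with $\mathrm{fatV}_S(\gamma)\le d$ and*
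$$
\mathcal M_1(\gamma+\alpha,S)\ge e^{d/(384\alpha)}.
$$

**Proof:** Given a finite set $V\subseteq[0,1/2]^q$ and $0<\gamma'<\gamma$, define $S=\{f_v:v\in V\}$ on the coordinates $[q]\times\{0,1\}^V$ by
$$
f_v(i,z)=v_i+2\gamma'z_v.
$$
If $f_v(i,z)\ge r+\gamma$, then $v_i\ge(r-\gamma')+(\gamma-\gamma')$. If $f_v(i,z)\le r-\gamma$, then $v_i\le(r-\gamma')-(\gamma-\gamma')$. So $\mathrm{fat}_S(\gamma)\le\mathrm{fat}_V(\gamma-\gamma')$, and likewise for $\mathrm{fatV}$.

For $v\ne v'$ and uniform $z$, the difference $z_v-z_{v'}$ is zero with probability $1/2$, and is otherwise a uniform sign. By convexity,
$$
\ell_p(f_v,f_{v'})^p\ge\tfrac12(2\gamma')^p+\tfrac12\ell_p(v,v')^p. \tag{7}
$$

For the first statement, let $q=d$ and $\delta=(3p\alpha)^{1/p}$, and let $V$ be a maximal subset of $[0,1/2]^d$ that is $\delta$-separated in $\ell_1$. With only $d$ coordinates, $\mathrm{fat}_V\le d$ at every positive scale. An $\ell_1$ ball of radius $\delta$ has volume $(2\delta d)^d/d!\le(2e\delta)^d$, so $|V|\ge(4e\delta)^{-d}$. Since $\ell_p\ge\ell_1$, for $\gamma'$ close enough to $\gamma$ the right side of (7) exceeds
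$$
2^{p-1}\gamma^p+p\alpha\ge(2^{1-1/p}\gamma+\alpha)^p.
$$
The last inequality holds because $2^{1-1/p}\gamma+\alpha\le1$.

For the second statement, let $k=\lfloor1/(24\alpha)\rfloor\ge1/(48\alpha)$ and $q=dk$. Divide the coordinates into $k$ blocks of size $d$, and in the $j$th block allow only the values $(j-1)/(2k)$ and $j/(2k)$. A threshold lies strictly between the two values for at most one block, so $\mathrm{fatV}\le d$ at every positive scale.

Select the vectors of $V$ by a Gilbert–Varshamov code with $\delta=1/4$. Then $|V|\ge e^{dk/8}\ge e^{d/(384\alpha)}$, and distinct elements of $V$ are at $\ell_1$ distance more than $1/(8k)\ge3\alpha$. By (7), $S$ is $(\gamma+\alpha)$-separated once $\gamma'$ is close enough to $\gamma$. ∎
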